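# ORDER BARRIERS FOR MONTE CARLO INTEGRATION WITH LOCAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of a random process over $[0,1]$ is approximated by a weighted sum of its values at an ordered uniform sample of size $n$. Each weight may be an arbitrary function of its own node and of the $m$ neighboring nodes on either side; the trapezoidal rule has $m=1$. For sufficiently smooth processes whose covariance is nondegenerate on polynomials, it is shown that the least mean-square error has exact order $n^{-(2m+3)}$. If the normalized weights must have bounded first or second moments, the exponent is $\max(5,2m+1)$ or $\max(5,2m-1)$, respectively. If they must be nonnegative, the exponent is $5$ for every fixed $m$, and a number of neighbors of order $\log n$ is necessary and sufficient for gaining a power of $n$.

**Key words.** Monte Carlo integration of random processes, order statistics, order barrier, stability, positive quadrature

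**AMS(MOS) subject classifications.** 65D30, 65C05, 60G12, 62G30

## 1. Introduction, results, and discussion.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, let $t_1<\dots<t_n$ be their ordered values, and put $t_0=0$, $t_{n+1}=1$. The sample average of $f$ estimates

$$I(f)=\int_0^1 f(t)\,dt$$

with mean-square error of order $n^{-1}$. Much better estimates have the form

$$Q(f)=\sum_{i=0}^{n+1}w_i f(t_i)\tag{1.1}$$

with weights that depend on the sample. The trapezoidal rule has interior weights $w_i=(t_{i+1}-t_{i-1})/2$. Yakowitz, Krimmel, and Szidarovszky [12] bounded its mean-square error by $O(n^{-4})$ for $f\in C^2$. Masry and Cambanis [9] found the exact error and its asymptotic constant for random integrands. They also suggested that rules of order $k$ on the same sample should have the rate $n^{-2(k+1)}$.

The trapezoidal weights are computed from adjacent nodes, they amplify observation errors very little, and they are nonnegative. In this paper we determine how far the rate can be improved while these properties are kept.

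We call (1.1) **$m$-local** if each $w_i$ is a real Borel function of $(t_j:|j-i|\le m)$. This function may depend on $n$, on $i$, and on the covariance of the integrand. No polynomial exactness, translation invariance, or integrability is assumed. Stability is measured by

$$A_p(Q)=n^{p-1}E\sum_{i=0}^{n+1}|w_i|^p,\qquad p=1,2.\tag{1.2}$$

Observation errors bounded by one change $Q$ by at most $A_1$ on average. Independent centered errors of unit variance add $A_2/n$ to the mean-square error. The sample average has $A_1=A_2=1$, and the trapezoidal rule has $A_1=1$ and $A_2\to3/2$.

The integrand $X$ is a measurable, mean-square continuous process, independent of the sample. Any weight function is absorbed into $X$, and nonrandom functions are allowed. We write

$$R(t,s)=EX(t)X(s),\qquad e^2(Q)=E[I(X)-Q(X)]^2 .$$

The upper bounds use the first of the following conditions and the lower bounds use the second.

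(i) $X\in C^k$: the process has $k$ mean-square continuous quadratic-mean derivatives.

(ii) $X$ is *$D$-nondegenerate*: the kernel $R(t,s)-c\sum_{j=0}^D(ts)^j$ is nonnegative definite for some $c>0$.

Some condition like (ii) is needed, since local weights can be fitted to a single known integrand. Throughout, $n>m\ge1$. Constants $c,C>0$ may depend on $X$ and $m$ unless stated otherwise, but not on $n$ or, in lower bounds, on the rule.

We begin with the barrier caused by locality alone.

**THEOREM 1.** (a) *If $X$ is $(m+3)$-nondegenerate, every $m$-local rule satisfies*
$$e^2(Q)\ge c\,n^{-(2m+3)}.$$

(b) *There are $m$-local rules $Q_n$, not depending on $X$, with $e^2(Q_n)\le Cn^{-(2m+3)}$ for every $X\in C^{m+1}$.*

Each of the first two moments of the weights costs exactly one neighbor on either side.

**THEOREM 2.** *Let $p\in\{1,2\}$ and $d=m-p\ge1$.*

(a) *If $X$ is $(d+3)$-nondegenerate, every $m$-local rule satisfies*
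$$e^2(Q)\ge c\,\exp\{-CA_p(Q)\}\,n^{-(2d+3)}.$$

(b) *There are $m$-local rules $Q_n$, not depending on $X$, with $\sup_nA_p(Q_n)<\infty$ and $e^2(Q_n)\le Cn^{-(2d+3)}$ for every $X\in C^{d+1}$.*

For nonnegative weights, a fixed number of additional neighbors improves only the constant.

**THEOREM 3.** *In the following statements the constants do not depend on $m$.*

(a) *If $X$ is $4$-nondegenerate, every $m$-local rule with nonnegative weights satisfies*
$$e^2(Q)\ge c\,e^{-Cm}\,n^{-5}.$$

(b) *There are $1$-local rules $Q_n$ with nonnegative weights and bounded $A_1$ and $A_2$ such that $e^2(Q_n)\le Cn^{-5}$ for every $X\in C^2$.*

(c) *For each $k\ge3$ there are $m$-local rules $Q_{n,m}$ with nonnegative weights such that, for every $X\in C^k$,*
$$e^2(Q_{n,m})\le C\{e^{-cm}n^{-5}+(m/n)^{2k}\}.$$

Parts (a) and (c) immediately give the window needed to pass this barrier.

**COROLLARY.** *Let $X\in C^k$ be $4$-nondegenerate and let $5<\alpha<2k$. As $n\to\infty$, the least $m$ for which some nonnegative $m$-local rule has $e^2(Q)\le n^{-\alpha}$ is of exact order $\log n$.*

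The rule in Theorem 3(b) is the trapezoidal rule with a correction near the endpoints. For $4$-nondegenerate $X\in C^2$, its rate is therefore optimal among all $1$-local rules, among $2$-local rules with bounded $A_1$, among $3$-local rules with bounded $A_2$, and among nonnegative rules with any fixed window.

The theorems also show what the rate $n^{-2(k+1)}$ suggested in [9] requires when $k\ge2$ and $X$ is $(k+2)$-nondegenerate. One needs $m\ge k$ in general, $m\ge k+1$ if $A_1$ is bounded, $m\ge k+2$ if $A_2$ is bounded, and $m\ge c\log n$ if the weights are nonnegative.

The closest earlier results concern particular rules. Einmahl and van Zuijlen [4] obtained limit laws for the trapezoidal and Simpson rules on a uniform sample, with errors of order $n^{-2}$ and $n^{-7/2}$. Stehr and Kiderlen [11] studied the variance of Newton–Cotes rules on stationary point processes. Leluc, Portier, Segers, and Zhuman [8] studied nearest-neighbor weights for Hölder integrands. Theorems 1(b) and 3(b) are in the spirit of this work and are included to establish sharpness. Our main contributions are the three lower bounds and the stable rules of Theorem 2(b), for which we know of no earlier versions.

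Locality is essential to the lower bounds. With unrestricted weights, independent samples attain the optimal randomized integration rates in Sobolev spaces, as shown by Krieg, Novak, and Sonnleitner [7]. Neumayer, Schäfer, and Ullrich [10] obtain arbitrarily high orders with positive weights that depend on the whole sample. A related theme is the persistence of asymptotic variance under local transports of point processes [6]. Theorems 2 and 3 resemble Dahlquist's barriers for multistep methods [1], [2], from which we take the name; the proofs are unrelated.

We treat only linear rules in one dimension. We do not determine the barriers for moments above the second, or the best constant multiplying $m$ in Theorem 3.

*Example.* A stationary process with spectral density at least $c(1+\lambda^2)^{-N}$ is $D$-nondegenerate for every $D$. To see this, extend $t^j$ from $[0,1]$ to a smooth function of compact support and apply the Cauchy–Schwarz inequality to its Fourier representation. The lower bounds thus apply to all Matérn processes, including the example in [9]. The covariance $R(t,s)=e^{ts}$ satisfies (i) and (ii) for all $k$ and $D$. Its least mean-square error has exact order $n^{-\alpha}$, with $\alpha$ as in Table 1.

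TABLE 1. *The optimal exponent $\alpha$.*

| Weights | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| arbitrary | 5 | 7 | 9 | 11 | 13 |
| $A_1$ bounded | 5 | 5 | 7 | 9 | 11 |
| $A_2$ bounded | 5 | 5 | 5 | 7 | 9 |
| nonnegative | 5 | 5 | 5 | 5 | 5 |

## 2. The lower bounds.

Here we prove part (a) of each theorem. The rule is tested on a random polynomial of mean one whose conditional mean, given the nodes available to $w_i$, vanishes or is small at $t_i$.

We identify polynomials in a variable $u$ with their coefficient vectors, and write $|\cdot|$ for the Euclidean norm. Put

$$\delta_D^2=\sum_{j=0}^DE[I(u^j)-Q(u^j)]^2 .$$

Condition (ii) gives $e^2(Q)\ge c\,\delta_D^2$. It suffices to bound $\delta_D$ from below, and we may assume that it is finite. The factor $\rho(u)=u(1-u)$, with $I(\rho)=1/6$, will remove the two endpoint weights.

Let $P$ be the law of the ordered sample. For an interval $J$ of indices, let $t_J=(t_j)_{j\in J}$ and let $P_J$ be its law. Under $P$ the sequence $t_1,\dots,t_n$ is a Markov chain.

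*An auxiliary law for the nodes.* Put $n'=n+1$ and $x_i=n't_i$. Split $\{1,\dots,n\}$ into consecutive groups $G_1,\dots,G_N$. Let $G_g$ have first index $i_g$ and size $\gamma_g$, and put $i_{N+1}=n'$ and $\gamma=\max\gamma_g$. Fix $0<\varepsilon\le1/8$.

Take independent variables $\theta_0,\dots,\theta_N$, uniform on $[0,1]$, and independent fair signs $\sigma_1,\dots,\sigma_N$. Define

$$c_i=i+\frac{\theta_0}{4}\sqrt{\min(i,n'-i)},\qquad s_g=c_{i_g}+\frac{\gamma_g}{16}(3+2\theta_g+\sigma_g).$$

Set $x_{i_g}=s_g$. Let the *internal gaps* $x_{j+1}-x_j$, those with $j$ and $j+1$ in the same group, be further independent variables, uniform on $[\varepsilon,2\varepsilon]$.

We have $3/4\le c_{i+1}-c_i\le5/4$, and group $g$ lies in $c_{i_g}+[\gamma_g/8,\,5\gamma_g/8]$. Hence $0<t_1<\dots<t_n<1$. Let $E_\nu$ denote expectation in this model, and $\nu_J$ the resulting law of $t_J$. The symbol $E$ continues to refer to $P$.

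**LEMMA 1.** *If the interval $J$ contains $q$ internal gaps, then, with an absolute constant $C$,*
$$\frac{d\nu_J}{dP_J}\le e^{C(|J|+\gamma)}\varepsilon^{-q}.$$

*Proof.* Let $J=[a,b]$ and $\mu=\min(a,n'-a)$. Given $\theta_0$, the signs, and the internal gaps outside $J$, the density of $x_J$ is at most $8^{|J|}\varepsilon^{-q}$. Since $|x_j-c_j|\le5\gamma/4$ for all $j$, the value of $x_a$ confines $\theta_0$ to an interval of length $10\gamma/\sqrt\mu$. The density of $x_J$ under $\nu$ is therefore at most

$$10\gamma\,8^{|J|}\varepsilon^{-q}\mu^{-1/2}.\tag{2.1}$$

With $\pi_k(y)=e^{-y}y^k/k!$, its density under $P$ is

$$\pi_{a-1}(x_a)\,\pi_{n-b}(n'-x_b)\,e^{-(x_b-x_a)}\big/\pi_n(n').\tag{2.2}$$

Stirling's formula gives $\pi_n(n')\le C/\sqrt{n'}$ and

$$\pi_k(y)\ge c(k+1)^{-1/2}\exp\{-(y-k)^2/y\}.$$

On the support of $\nu$ we have $x_b-x_a\le\frac54(|J|+2\gamma)$. Also, both pairs $(k,y)=(a-1,x_a)$ and $(n-b,n'-x_b)$ satisfy

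$$y\ge(k+1)/8,\qquad |y-k|\le\sqrt{k+1}+3\gamma .$$

If $\sqrt{k+1}\le\gamma$, then $(y-k)^2/y\le8|y-k|\le32\gamma$. Otherwise $(y-k)^2/y\le128$. Since $a(n'-b)\le n'\mu$, the density (2.2) is at least $e^{-C(|J|+\gamma)}\mu^{-1/2}$. Comparison with (2.1) proves the lemma. □

*The test polynomial.* Define

$$\lambda_g(u)=\frac{16\sigma_g}{\gamma_g}(s_g-n'u),$$

and put $\lambda_g=1$ for $g\notin[1,N]$. The coefficients of $\lambda_g$ are at most $16n'$ in absolute value, and its average over $\sigma_g$ is the constant $1$. Changing $\sigma_g$ moves only the nodes of $G_g$ and affects no other $\lambda_h$. For $i\in G_g$,

$$|\lambda_g(t_i)|\le32\varepsilon,\qquad\text{and}\qquad\lambda_g(t_i)=0\ \text{ if }\gamma_g=1.\tag{2.3}$$

For an integer $r\ge1$, let

$$Y=1+\sum_{h=1}^N(\lambda_h-1)\lambda_{h-1}\cdots\lambda_{h-r}.\tag{2.4}$$

This polynomial has degree at most $r+1$, and $E_\nu Y=1$.

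**LEMMA 2.** *For every $m$-local rule with $\delta_{r+3}<\infty$, both $E_\nu Q(\rho Y)$ and $E_\nu Q(\rho)$ differ from $1/6$ by at most*
$$\eta=C_r\,e^{C(m+\gamma)}\varepsilon^{-2m}\,n^{r+3/2}\,\delta_{r+3},$$
*where $C$ is absolute and $C_r$ depends only on $r$.*

*Proof.* Regard $Q$ as the random vector $(Q(u^j))_{j\le r+3}$. Write $Q=EQ+\sum_{a=1}^nM_a$, where

$$M_a=E[Q\mid t_1,\dots,t_a]-E[Q\mid t_1,\dots,t_{a-1}].$$

Then $\sum E|M_a|^2\le\delta_{r+3}^2$, so $\sum E|M_a|\le\sqrt n\,\delta_{r+3}$. By Lemma 1 the decomposition also holds almost surely under $\nu$, and its terms are $\nu$-integrable.

The terms of (1.1) with $i+m<a$ are determined by $t_1,\dots,t_{a-1}$ and cancel from $M_a$. The sum of the other terms is therefore conditionally integrable, and it depends only on nodes of index at least $a-2m$. By the Markov property, $M_a$ is a function of $t_{J_a}$, where $J_a=[a-2m,a]\cap[1,n]$. Now

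$$E_\nu Q(\rho Y)=EQ(\rho)+\sum_aE_\nu M_a(\rho Y).$$

In the $a$th term, every summand of (2.4) with $G_h\cap J_a=\emptyset$ vanishes on averaging over $\sigma_h$. At most $2m+1$ summands remain, each of norm at most $C_rn^{r+1}$. Lemma 1 gives

$$E_\nu|M_a|\le e^{C(m+\gamma)}\varepsilon^{-2m}E|M_a|.$$

Together with $|EQ(\rho)-1/6|\le\sqrt2\,\delta_{r+3}$, this proves the first assertion. The second follows with $1$ in place of $Y$. □

Suppose that, whenever $i\in G_g$, the weight $w_i$ depends only on the groups $g-r,\dots,g+r$. Average (2.4) over the signs of all other groups. The summands with $h>g+r$ vanish and those with $h\le g$ telescope. What remains is

$$Y_g=\lambda_{g-r}\cdots\lambda_g+\sum_{h=g+1}^{g+r}(\lambda_h-1)\lambda_{h-1}\cdots\lambda_{h-r},$$

and every term contains the factor $\lambda_g$. Writing $E_\sigma$ for the average over all signs, we obtain

$$E_\sigma Q(\rho Y)=E_\sigma\sum_g\sum_{i\in G_g}w_i\,\rho(t_i)\,Y_g(t_i).\tag{2.5}$$

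This is an identity between finite sums, so it needs no integrability of the weights.

*Proof of Theorem 1(a).* Take groups of size one, $r=m$, and $\varepsilon=1/8$. By (2.3) the right side of (2.5) is zero. Lemma 2 gives $1/6\le Cn^{m+3/2}\delta_{m+3}$. □

*Proof of Theorem 3(a).* Take groups with sizes between $m$ and $2m-1$. Then (2.5) holds with $r=1$ and

$$Y_g=\lambda_g(\lambda_{g-1}+\lambda_{g+1}-1).$$

If $i\in G_g$ and $G_h$ is an adjacent group, then $|\lambda_h(t_i)|\le20(\gamma_g+\gamma_h)/\gamma_h\le60$. With $\varepsilon=2^{-13}$, (2.3) gives $|Y_g(t_i)|\le32\cdot121\,\varepsilon\le1/2$. Since the weights are nonnegative,

$$E_\nu Q(\rho Y)\le\tfrac12E_\nu Q(\rho).$$

By Lemma 2, $1/6-\eta\le1/12+\eta/2$. Hence $1/18\le\eta\le e^{Cm}n^{5/2}\delta_4$ with $C$ absolute. □

The moments in Theorem 2 refer to $P$ and give little control when many gaps are small at once. We therefore modify the test polynomial so that each of its terms involves at most $p$ small gaps.

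*Proof of Theorem 2(a).* Assume $A_p<\infty$. Put $j$ and $j+1$ in the same group exactly when $j$ is congruent to one of $1,\dots,p$ modulo $m$. Then $\gamma\le p+1$. Let

$$B_a=[a,a+m],\qquad S_a=[a,a+m-1].$$

Each $B_a$ contains exactly $p$ internal gaps and meets $d+1$ groups. Each $S_a$ contains $p$ or $p-1$ internal gaps. For $J$ of either kind define

$$h_J^\varepsilon(u)=\frac{d\nu_J}{dP_J}(t_J)\;E_\nu\Big[\prod_{g:\,G_g\cap J\ne\emptyset}\lambda_g(u)\,\Big|\,t_J\Big].$$

This polynomial has degree at most $d+1$. By Lemma 1, its coefficients are functions of $t_J$ bounded by $C\varepsilon^{-p}n^{d+1}$. A factor $\lambda_g$ whose group misses $S$ averages to one without affecting $t_S$. Hence

$$Eh_J^\varepsilon=1,\qquad E[h_{B_a}^\varepsilon\mid t_S]=h_S^\varepsilon\quad\text{for }S=S_a,\ S_{a+1}.\tag{2.6}$$

Let $i\in J$, and let $J$ contain $q$ internal gaps. At $u=t_i$, one factor in the product is at most $32\varepsilon$ in absolute value and the others are bounded. Thus $|h_J^\varepsilon(t_i)|\le C\varepsilon^{1-q}$. Moreover $h_J^\varepsilon$ vanishes unless these $q$ gaps lie in $[\varepsilon,2\varepsilon]$, an event of $P$-probability at most $\varepsilon^q$. With $1/p+1/p'=1$, it follows that

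$$\|h_J^\varepsilon(t_i)\|_{L^{p'}(P)}\le C\varepsilon^{1-q/p}.$$

Let $h_J$ be the average of $h_J^\varepsilon$ over the $K$ values $\varepsilon=2^{-3},\dots,2^{-K-2}$. If $q=p$, the $K$ terms have essentially disjoint supports. If $q=p-1$, their norms have a bounded sum. In both cases

$$\|h_J(t_i)\|_{L^{p'}(P)}\le CK^{-1/p},\qquad i\in J.\tag{2.7}$$

Now put

$$Z=\sum_{a=1}^{n-m}h_{B_a}-\sum_{a=2}^{n-m}h_{S_a}.$$

By (2.6) and the Markov property,

$$E[h_{B_a}-h_{S_a}\mid t_1,\dots,t_{a+m-1}]=0,\qquad E[h_{B_a}-h_{S_{a+1}}\mid t_{a+1},\dots,t_n]=0.\tag{2.8}$$

The first relation expresses $Z-h_{B_1}$ as a sum of martingale differences. Consequently

$$EZ=1,\qquad E|Z|^2\le C\,4^{pK}n^{2d+3}.$$

Write $W=[i-m,i+m]\cap[1,n]=[a_0,a_1+m]$. Applying the first relation in (2.8) for $a>a_1$ and the second for $a<a_0$ gives

$$E[Z\mid t_W]=\sum_{a=a_0}^{a_1}h_{B_a}-\sum_{a=a_0+1}^{a_1}h_{S_a}.$$

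There are at most $2m+1$ intervals on the right, and each contains $i$. Since $w_i$ is a function of $t_W$, (2.7) and Hölder's inequality yield

$$|EQ(\rho Z)|\le CK^{-1/p}\sum_{i=1}^n\|w_i\|_{L^p(P)}\le C_1(A_p/K)^{1/p}.$$

Therefore

$$\tfrac16=E[(I-Q)(\rho Z)]+EQ(\rho Z)\le C\,2^{pK}n^{d+3/2}\delta_{d+3}+C_1(A_p/K)^{1/p}.$$

For $K=1+\lceil(12C_1)^pA_p\rceil$ the last term is at most $1/12$, and the result follows. □

## 3. The upper bounds.

One construction gives part (b) of all three theorems. Theorem 3(c) is treated at the end. Let $p\in\{0,1,2\}$ and $d=m-p\ge1$. We now use $B_a$ and $S_a$ for the sets of nodes $\{t_a,\dots,t_{a+m}\}$ and $\{t_a,\dots,t_{a+m-1}\}$.

*Breakpoints and interpolation nodes.* For $1\le a\le n-m+1$, let $z_a$ be the point $y\in S_a$ that minimizes

$$\prod_{y'\in S_a\setminus\{y\}}|y-y'|,$$

taking the leftmost in case of a tie. Thus $z_a$ is the most crowded node of $S_a$.

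These points are nondecreasing. Indeed, let $\Pi(y)$ be the corresponding product over $B_a\setminus\{y\}$. Then $z_a$ minimizes $\Pi(y)/(t_{a+m}-y)$ on $S_a$, and $z_{a+1}$ minimizes $\Pi(y)/(y-t_a)$ on $S_{a+1}$. If $z_{a+1}<z_a$, both points belong to both sets. The two minimizations then give $\Pi(z_a)<\Pi(z_{a+1})$ and the reverse inequality, a contradiction.

For $T\subset B_a$ with $d+1$ points, let $\ell_y$, $y\in T$, be its Lagrange polynomials. Choose $T=T_a$ to minimize

$$\max_{z_a\le x\le z_{a+1}}\sum_{y\in T}|\ell_y(x)|,$$

breaking ties by index, and call the minimum $\Lambda_a$. All these choices depend only on $B_a$ and commute with translations and dilations.

**LEMMA 3.** *Rescale $B_a$ to have diameter one, and let $H$ be the product of its $m$ gaps. Then*
$$\Lambda_a\le CH^{-1/2}\quad(p=1),\qquad\Lambda_a\le CH^{-1/2+1/(8m^2)}\quad(p=2).$$
*In both cases $E\Lambda_a^p\le C$.*

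*Proof.* Write $B=B_a$, $S=S_a$, $u=z_a$, $v=z_{a+1}$. If $u=v$, any $T$ containing $u$ gives $\Lambda_a=1$. Assume $u<v$. Let $\Delta(y,y')$ be the largest gap of $B$ between $y$ and $y'$, so that

$$\Delta(y,y')\le|y-y'|\le m\Delta(y,y').$$

Put $\tau_0=\Delta(u,v)$.

For $0<\tau<1$, cut $B$ into clusters at all gaps larger than $\tau$. Let $N(\tau)$ be the number of gaps not exceeding $\tau$, and let $N_y(\tau)$ be the number of other points in the cluster of $y$. For $\tau<\tau_0$ the clusters of $u$ and $v$ are distinct. Hence

$$N_*(\tau)=N(\tau)-\{N_u(\tau)+N_v(\tau)\}\mathbf 1_{\{\tau<\tau_0\}}$$

is a nonnegative integer. Set

$$U=\int_0^{\tau_0}N_u\frac{d\tau}\tau,\qquad V=\int_0^{\tau_0}N_v\frac{d\tau}\tau,\qquad W=\int_0^1N_*\frac{d\tau}\tau .$$

Then $U+V+W=\log(1/H)$.

First take $T=S\setminus\{u\}$. The definition of $u$ gives $|\ell_y(u)|\le1$ for $y\in T$, and therefore

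$$|\ell_y(x)|\le\prod_{y'\in S\setminus\{u,y\}}\Big(1+\frac{|x-u|}{|u-y'|}\Big).$$

For $T=S$, the polynomial $\ell_y$ acquires the factor $(x-u)/(y-u)$, and $\ell_u(x)=\prod_{y'\in S\setminus\{u\}}(x-y')/(u-y')$. For either choice, every Lagrange polynomial is thus bounded on $[u,v]$ by

$$\prod_{y'\in S\setminus\{u\}}\Big(1+\frac{m\tau_0}{\Delta(u,y')}\Big)\le Ce^U .$$

The same argument applies to $S_{a+1}$ and $v$. For both values of $p$ we conclude that

$$\log\Lambda_a\le\min(U,V)+C.\tag{3.1}$$

This proves the bound for $p=1$.

For $p=2$ we may also take $T=B\setminus\{u,v\}$. Let $N_y^T(\tau)$ count the other points of $T$ in the cluster of $y\in T$. Since $B$ has diameter one,

$$|\ell_y(x)|\le\prod_{y'\in T\setminus\{y\}}\Delta(y,y')^{-1}=\exp\int_0^1N_y^T\frac{d\tau}\tau .$$

Where $N_*\ge1$, we have $N_y^T\le mN_*$. Where $N_*=0$, we have $\tau<\tau_0$, and all clusters except those of $u$ and $v$ are singletons. As $\tau$ ranges over $(0,\tau_0)$, the point $y$ can join at most one of $u$ and $v$, say $u$. At these scales $N_y^T\le(N_u-1)_+\le(1-1/m)N_u$. Hence

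$$\log\Lambda_a\le(1-1/m)\max(U,V)+mW+C.\tag{3.2}$$

Average (3.1) and (3.2) with weights $1-1/(4m)$ and $1/(4m)$. The minimum receives a larger coefficient than the maximum, so

$$\log\Lambda_a\le\Big(\frac12-\frac1{8m^2}\Big)(U+V)+\frac W4+C.$$

This proves the bound for $p=2$.

Finally, the rescaled gaps are uniform on a simplex, where $H^{-\beta}$ is integrable for every $\beta<1$. □

*Proof of Theorems 1(b), 2(b), and 3(b).* Theorem 1(b) corresponds to $p=0$. It suffices to consider large $n$, since the trapezoidal rule can be used for the other values. Regard $X$ as a $C^{d+1}$ function with values in the Hilbert space of square-integrable random variables, with norm $\|\cdot\|$. From now on $E$ refers to the sample alone.

Let $L_aX$ interpolate $X$ on $T_a$, and put $D_a=t_{a+m}-t_a$. The interpolation remainder formula gives

$$\|X(x)-L_aX(x)\|\le CD_a^{d+1},\qquad t_a\le x\le t_{a+m},\tag{3.3}$$

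however close together the nodes are. We first estimate

$$F=\sum_{a=1}^{n-m}\int_{z_a}^{z_{a+1}}(X-L_aX)\,dx .$$

Define $b$ by $b^{d+2}=n^{-d-3/2}$, so that $nb=n^{1/(2d+4)}$. Let $\Omega$ be the event that all $n+1$ gaps are at most $b/m$. Its complement has probability at most $(n+1)(1-b/m)^n$, which decreases faster than every power of $n$.

*The variance of $F$.* We use the Efron–Stein inequality [3]: if $F_j$ is a function of the sample not involving $U_j$, then

$$E\|F-EF\|^2\le\sum_jE\|F-F_j\|^2.$$

Let $F_j$ be the sum $F$ formed after deleting $U_j$. Deleting $t_i$ changes only a bounded number of terms, all associated with nodes between $t_{i-m-1}$ and $t_{i+m+1}$. With indices truncated to $[0,n+1]$, (3.3) gives

$$E\|F-EF\|^2\le C\sum_iE(t_{i+m+1}-t_{i-m-1})^{2d+4}\le Cn^{-2d-3}.\tag{3.4}$$

*The mean of $F$.* By Peano's theorem, the $a$th term of $F$ equals $\int K(B_a-y)X^{(d+1)}(y)\,dy$ for a fixed kernel $K$. This kernel vanishes unless $t_a\le y\le t_{a+m}$, and (3.3), applied to scalar functions, gives $\int|K(B_a-y)|\,dy\le CD_a^{d+2}$.

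As in [9, (2.4), (2.5)], the binomial theorem shows that the densities of the blocks $B_a$ sum to

$$\frac{n!}{(n-m-1)!}(1-D)^{n-m-1},$$

where $D$ is the diameter of the block. Blocks with $D>b$ occur only outside $\Omega$ and contribute negligibly. The others contribute $\int_0^1k(y)X^{(d+1)}(y)\,dy$ to $EF$, where

$$|k(y)|\le Cn^{m+1}\int_0^1D^{d+2}D^{m-1}(1-D)^{n-m-1}\,dD\le Cn^{-d-1}.$$

For $b\le y\le1-b$, any block of diameter at most $b$ whose convex hull contains $y$ lies in $[0,1]$. By translation invariance, $k(y)$ equals a constant $\kappa$ there, which does not depend on $X$. Thus $|\kappa|\le Cn^{-d-1}$ and

$$EF=\kappa\{X^{(d)}(1)-X^{(d)}(0)\}+O(b^{d+2}).\tag{3.5}$$

*The end correction.* Let $\psi=-1$ on $[0,b]\cup[1-b,1]$ and $\psi=0$ on $[2b,1-2b]$. On each of the two remaining intervals, let $\psi$ be the polynomial of degree at most $d$ determined by

$$\int_0^{2b}\psi\varphi=-\kappa\varphi^{(d)}(0),\qquad\int_{1-2b}^1\psi\varphi=\kappa\varphi^{(d)}(1)\tag{3.6}$$

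for all polynomials $\varphi$ of degree at most $d$. Since $\kappa b^{-d-1}\to0$, rescaling by $b$ shows that $\sup|\psi|\le C$. Taylor's formula and (3.5) give

$$I(\psi X)=EF+O(b^{d+2}).\tag{3.7}$$

Our rule is

$$Q_n(X)=\sum_{a=1}^{n-m}\int_{z_a}^{z_{a+1}}(1+\psi)\,L_aX\,dx.\tag{3.8}$$

It is $m$-local, because only blocks containing $t_i$ contribute to $w_i$. On $\Omega$, the function $1+\psi$ vanishes outside $[z_1,z_{n-m+1}]$, and (3.3) gives

$$I(X)-Q_n(X)=F-I(\psi X)+O(b^{d+2}).\tag{3.9}$$

Outside $\Omega$ all terms are bounded by a constant, again by (3.3). Combining (3.4), (3.7), and (3.9) yields $e^2(Q_n)\le Cn^{-2d-3}$.

*The weights.* From (3.8),

$$|w_i|\le C\sum_{a:\,t_i\in B_a}D_a\Lambda_a .$$

The diameter $D_a$ is independent of the rescaled gaps of $B_a$, and $ED_a^p\le Cn^{-p}$. For $p=1,2$, Lemma 3 therefore gives $A_p(Q_n)\le C$. This proves Theorems 1(b) and 2(b).

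For Theorem 3(b), take $m=d=1$, so that $z_a=t_a$. Let $\psi$ equal $0$ instead of $-1$ on $[0,b]\cup[1-b,1]$, still imposing (3.6). Then $\sup|\psi|\to0$. Put $Q_n(X)=I((1+\psi)\widehat X)$, where $\widehat X$ is the piecewise linear interpolant on $t_0,\dots,t_{n+1}$. The two end intervals add an interpolation error $O(b^3)$ on $\Omega$, so (3.7) and (3.9) remain valid. The rule is $1$-local, and for large $n$ its weights satisfy $0\le w_i\le t_{i+1}-t_{i-1}$, with truncated indices. Hence $A_1$ and $A_2$ are bounded. □

The last construction uses the least-squares method of producing positive weights (see [5]). We adjust it so that each panel is unbiased on polynomials.

*Proof of Theorem 3(c).* By part (b), we may assume that $m$ exceeds a constant depending on $k$. Divide the $n+1$ gaps into consecutive panels, each having between $\lfloor m/2\rfloor$ and $m$ gaps. Given the panel endpoints, the interior nodes of different panels are independent ordered uniform samples.

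Rescale a panel with $\mu$ gaps to $[0,1]$, and let $\mathcal T$ be its trapezoidal rule. Call the panel good if all its gaps are at most $\zeta$, and bad otherwise. The probability of a bad panel is $\beta\le\mu(1-\zeta)^{\mu-1}$. On polynomials of degree less than $k$, define

$$\mathcal J(\varphi)=\frac{I(\varphi)-E[\mathcal T(\varphi);\ \text{bad}]}{1-\beta}.$$

The functional $\mathcal J-I$ has norm $O(\beta)$ and vanishes on linear functions. On a good panel, $\mathcal T-I$ has norm $O(\zeta^2)$ on polynomials of degree at most $2k-2$.

Choose $\zeta$ small and then $m$ large, depending only on $k$. On every good panel, the Gram system

$$\mathcal T(\chi\varphi)=\mathcal J(\varphi),\qquad\deg\varphi<k,$$

then has a solution $\chi$ of degree less than $k$ with $\sup_{[0,1]}|\chi-1|\le1/2$.

Use $f\mapsto\mathcal T(\chi f)$ on good panels and $\mathcal T$ on bad ones. The panel weights are nonnegative and sum to one, and the composite rule is $m$-local. The panel error functional $\mathcal E$ vanishes on linear functions, and

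$$E\,\mathcal E(u^j)=0,\qquad E[\mathcal E(u^j)]^2\le C\beta,\qquad 2\le j<k.$$

By Taylor's formula, the error on a panel $[s,s+L]$ is

$$\sum_{j=2}^{k-1}\frac{X^{(j)}(s)}{j!}L^{j+1}\mathcal E(u^j)+O(L^{k+1}).$$

Given the endpoints, these sums are independent and centered, with second moments at most $Ce^{-cm}L^6$. There are $O(n/m)$ panels, and $EL^j\le C_j(m/n)^j$. Adding the variances and applying Minkowski's inequality to the remainders gives

$$e^2(Q_{n,m})\le C\{e^{-cm}(m/n)^5+(m/n)^{2k}\}.$$

The factor $m^5$ is absorbed by decreasing $c$. □

## REFERENCES

[1] G. Dahlquist, *Convergence and stability in the numerical integration of ordinary differential equations*, Math. Scand., 4 (1956), pp. 33–53.

[2] ———, *A special stability problem for linear multistep methods*, BIT, 3 (1963), pp. 27–43.

[3] B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist., 9 (1981), pp. 586–596.

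[4] J. H. J. Einmahl and M. C. A. van Zuijlen, *On the approximation of an integral by a sum of random variables*, J. Appl. Math. Stochastic Anal., 11 (1998), pp. 107–114.

[5] D. Huybrechs, *Stable high-order quadrature rules with equidistant points*, J. Comput. Appl. Math., 231 (2009), pp. 933–947.

[6] M. A. Klatt, G. Last, L. Lotz, and D. Yogeshwaran, *Invariant transports of stationary random measures: asymptotic variance, hyperuniformity, and examples*, arXiv:2506.05907, 2025.

[7] D. Krieg, E. Novak, and M. Sonnleitner, *Recovery of Sobolev functions restricted to iid sampling*, Math. Comp., 91 (2022), pp. 2715–2738.

[8] R. Leluc, F. Portier, J. Segers, and A. Zhuman, *Speeding up Monte Carlo integration: control neighbors for optimal convergence*, arXiv:2305.06151, 2023.

[9] E. Masry and S. Cambanis, *Trapezoidal Monte Carlo integration*, SIAM J. Numer. Anal., 27 (1990), pp. 225–246.

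[10] S. Neumayer, M. Schäfer, and T. Ullrich, *Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature*, arXiv:2610.32699, 2026.

[11] M. Stehr and M. Kiderlen, *Asymptotic variance of Newton–Cotes quadratures based on randomized sampling points*, Adv. in Appl. Probab., 52 (2020), pp. 1284–1307.

[12] S. Yakowitz, J. E. Krimmel, and F. Szidarovszky, *Weighted Monte Carlo integration*, SIAM J. Numer. Anal., 15 (1978), pp. 1289–1300.
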